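\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Eup}{\overline{E}}
\newcommand{\Elow}{\underline{E}}
\newcommand{\mig}{\mathrm{mig}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}

\title{Self-Learning Load Balancing with\\ Continuous Multi-Resource Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tasks arrive to $n$ infinite-server pools as a stationary Poisson process, and each is dispatched at once and irrevocably. A task has a bounded random demand for $d$ resources, independent of its duration. We give a token-based threshold policy that uses at most one message per task and is told neither the load nor the distributions of demands and durations. For arbitrary Lipschitz utilities of the pool loads, its long-run utility per pool is within $o(1)$ of what unlimited migration achieves. For $d\ge3$ the gap is $O(n^{-1/(d+1)})$, which cannot be improved in general.

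We then determine how evenly the load can be spread. Suppose that the demands have a density bounded above and below on a box that excludes the origin, and that the offered load per pool is a sufficiently large constant. For exponential durations, the least achievable variance of the load across the pools is of order $n^{-1/2}$ if $d\le2$ and $n^{-2/(d+2)}$ if $d\ge3$. The latter order holds for every duration distribution with finite mean, even if durations are revealed on arrival. Our policy attains these orders, with a modification for $d=2$ that requires knowing the box. Under the same assumptions, sending tasks to the shortest or the least loaded pool leaves the variance bounded away from zero.
\end{abstract}

\section{Introduction}

A dispatcher receives a stream of tasks and must place each of them, on arrival and for good, in one of $n$ server pools. Tasks never wait and congestion does not prolong them, but the quality they experience deteriorates with the load of their pool. Streaming and video conferencing services are typical examples. For identical tasks with exponential durations, Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting \cite{source} showed that little is needed to run such a system well. A threshold rule driven by tokens spreads the load evenly as $n\to\infty$, and an optimal or nearly optimal threshold can be learned during operation.

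Real tasks are not identical. They need different amounts of bandwidth, processing and memory, so the load of a pool is a sum of vectors in $\R^d$. Equalizing the numbers of tasks does not equalize these sums. Neither does choosing the least loaded pool, because a random demand is added to that pool after it has been chosen. An operator who could move running tasks would do much better, since a large collection of demands can often be split into $n$ groups with nearly equal sums. We ask how close one can get to this ideal without moving any task, without knowing the traffic, and with one message per task.

A rough calculation suggests the answer. Suppose that all but $K$ pools are close to their ideal load, and that each of the others has lost a task and awaits a replacement. These $K$ pools contribute about $K/n$ to the variance of the load. A new demand is typically at distance $K^{-1/d}$ from the best of the $K$ vacancies, and this error stays in the pool and contributes about $K^{-2/d}$. The sum is smallest for $K\approx n^{d/(d+2)}$. Moreover, the number of tasks fluctuates by $\sqrt n$, which should prevent $K$ from being kept below $\sqrt n$. Under the assumptions listed below, we prove that no policy beats this calculation and that a self-learning policy matches it.

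\subsection{Main contributions}

Throughout, arrivals form a stationary Poisson process, the offered load per pool $\lambda$ is fixed, and demands are bounded and independent of durations. Performance is measured by long-run averages of expectations.

\begin{itemize}
\item We design a threshold policy that solves one static allocation problem, for the tasks present when it starts, and then maintains the resulting loads by matching arrivals to vacancies. For all distributions of demands and durations and all Lipschitz utilities, its utility per pool approaches the optimum under unlimited migration (Theorem~\ref{thm:fluid}). The utilities may differ between pools and need not be concave. For $d\ge3$ the gap is $O(n^{-1/(d+1)})$, and we give instances where no policy does better.

\item We find the optimal order of the variance of the load when the demands have a density bounded above and below on a box away from the origin, and $\lambda$ exceeds a constant that depends on this density (Theorem~\ref{thm:main}). For exponential durations the order is
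\[
n^{-1/2}\quad\text{if } d\le2,\qquad n^{-2/(d+2)}\quad\text{if } d\ge3 .
\]
The result extends to all duration distributions if $d\ge3$, and to those with a bounded hazard rate if $d=1$. With migration the variance is polynomially smaller, so these orders measure the price of irrevocable decisions.

\item For such demands and any $\lambda$, we show that a policy which narrows its choice to $J$ pools before looking at the demand has variance at least $cJ^{-2/d}-\lambda/n$ (Theorem~\ref{thm:lower}). Hence Join the Shortest Queue (JSQ), the least loaded rule, the policy of \cite{source} and schemes that sample a fixed number of pools all fail to balance the load as $n\to\infty$.
\end{itemize}

\subsection{Related work}

Load balancing among infinite-server pools was analyzed for power-of-$d$ schemes in \cite{mblw} and for threshold policies in \cite{source}. The latter were extended to time-varying arrival rates and to Coxian durations in \cite{learning}, and to heterogeneous pools with concave utilities in \cite{utility}. In these papers the load of a pool is its number of tasks.

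Tasks with different requirements appear in work on infinite-server systems with packing constraints, where the aim is to occupy few servers. Asymptotically optimal policies were given in \cite{stolyar,sz}. Hong, Xie and Wang \cite{hxw} obtain a gap of square-root order by converting the solution of a single-server problem into a token-based policy. These results concern finitely many types of tasks. Continuously distributed requirements are treated in \cite{ykg}, for a queueing model in which the objective is throughput. To our knowledge, neither asymptotic optimality for general demands nor the optimal order of the imbalance was known in the present setting.

Our policy borrows from online matching. The idea of matching by an optimal coupling, so that the unused supply remains a uniformly random subset, is due to Gupta, Guruganesh, Peng and Wajc \cite{ggpw}. Chen, Kanoria, Kumar and Zhang \cite{ckkz} obtain this property by pooling the new arrival with simulated ones. We recycle past demands instead, which dispenses with the distribution.

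Kanoria \cite{kanoria} showed that the optimal mean distance in dynamic matching with $K$ free units is of order $K^{-1/d}$ for $d\ge2$; see \cite{kanoria26} for the line. The resulting trade-off between spare units and distance also governs spatial capacity planning \cite{bcl,kanoria}. In those models the supply units are given and each arrival must take one. Here the vacancies are created by the policy, which may also fill a vacancy with several tasks or overload a pool ahead of a departure, and the lower bounds must allow for all of this. For $d=2$ we need a bound on the squared distance with no logarithmic loss. We obtain it through small biases along a dyadic tree, a device related to those in \cite{dfgr,bf}.

Finally, we bound static matching costs, first studied in the plane in \cite{akt}, by the smoothing method of \cite{ast} and an inequality of Peyre \cite{peyre}. Our construction of groups with equal sums is a multivariate relative of complete mixability \cite{ww}.

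\subsection{Outline of the paper}

Section~\ref{sec:model} introduces the model and the policy. Section~\ref{sec:opt} contains the optimality results and Section~\ref{sec:lower} the lower bounds. The refinement for two resources is analyzed in Section~\ref{sec:two}. Some proofs are postponed to Appendices~\ref{app:various} and~\ref{app:mig}.

\section{Model and threshold policy}\label{sec:model}

Tasks arrive at the points of a Poisson process on $\R$ with rate $a:=n\lambda$. Their durations are positive and have a distribution $G$ with unit mean. Their demands have a distribution $F$ on $\{w\in[0,\infty)^d:|w|\le1\}$, where $|\cdot|$ is the Euclidean norm. The arrival process, the durations and the demands are all independent. The \emph{load} $X_i(t)\in\R^d$ is the sum of the demands of the tasks in pool $i$ at time $t$. Whatever the policy, the total number of tasks $N(t)$ is Poisson with mean $a$, and their demands are independent with law $F$.

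A policy takes over at time zero. The \emph{initial tasks}, which are present at that time, sit in arbitrary pools chosen independently of the later tasks. The number $I(t)$ of initial tasks left at time $t$ is Poisson with a mean that tends to zero.

An \emph{online} policy assigns each new task on the basis of its demand, the observed past and independent randomness. It may be tailored to $n$, $\lambda$, $F$ and $G$. A \emph{clairvoyant} policy may also use the durations of all tasks that have arrived, including the new one. Neither kind may move a task.

\subsection{Performance measures}

Let $u_1,\dots,u_n:\R^d\to\R$ be $1$-Lipschitz. For loads $x=(x_1,\dots,x_n)$ with average $\bar x$, define the \emph{utility} and the \emph{imbalance} as
\[
U(x):=\frac1n\sum_{i=1}^nu_i(x_i)\qquad\text{and}\qquad V(x):=\frac1n\sum_{i=1}^n|x_i-\bar x|^2 .
\]
Let $U_n^{\mig}$ be the expected maximum of $U$, and $V_n^{\mig}$ the expected minimum of $V$, over all assignments of the tasks present at a fixed time. These values are achieved by unlimited migration. Every policy satisfies $E[U(X(t))]\le U_n^{\mig}$ and $E[V(X(t))]\ge V_n^{\mig}$ for all $t$. For a process $Z$ we write
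\[
E_T[Z]:=\frac1T\int_0^TE[Z(t)]\,dt,\qquad \Eup[Z]:=\limsup_{T\to\infty}E_T[Z],\qquad \Elow[Z]:=\liminf_{T\to\infty}E_T[Z].
\]

Let $W_p$ denote the Wasserstein distance of order $p\in\{1,2\}$, and let $F_m$ be the empirical measure of $m$ independent demands. Put
\[
e_p(m):=E\left[W_p^p(F_m,F)\right].
\]
This is nonincreasing in $m$, because $W_p^p$ is convex and $F_{m+1}$ is the average of the $m+1$ empirical measures obtained by omitting one point. The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on $d$, $\lambda$, $F$ and $G$, but not on $n$ or the policy.

\subsection{Threshold-based matching policy}\label{sub:policy}

The policy has an integer threshold $1\le K\le n$ and an exponent $p\in\{1,2\}$. At time zero the dispatcher collects the demands $y_1,\dots,y_M$ of the $M:=N(0)$ initial tasks, listed in order of arrival. From these it computes a \emph{plan}, that is, an assignment of the indices $1,\dots,M$ to the pools. We call the index $\sigma$ a \emph{slot} with \emph{nominal demand} $y_\sigma$, and we let $Y_i$ be the sum of the nominal demands of the slots of pool $i$.

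The initial tasks stay where they are and occupy no slots. The dispatcher holds one token for every free slot, so it starts with $M$ tokens. It also keeps a \emph{sample} of $n-1$ demands, initially those of the last $n-1$ tasks that left before time zero.

A \emph{selection rule} specifies a probability distribution $\nu$ on the free slots, as a function of the nominal demands and the set of free slots. Except in Section~\ref{sec:two}, we use the \emph{uniform rule}, for which $\nu$ is uniform. A task with demand $w$ is handled as follows.
\begin{itemize}
\item If there are fewer than $K$ tokens, then the task \emph{overflows}. It goes to a uniformly random pool and occupies no slot.

\item Otherwise it is \emph{admitted}. The dispatcher adds $w$ to the sample and forms the empirical measure $\rho$ of the $n$ points. It computes a coupling of $x\sim\rho$ and $\sigma\sim\nu$ that minimizes the mean of $|x-y_\sigma|^p$, in a way that does not depend on which point is the new one. It draws a slot from the conditional law of $\sigma$ given $x=w$, sends the task to that slot and discards the token. Then it deletes a uniformly random point from the sample.
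\end{itemize}
When an admitted task leaves, its pool returns the token. No other messages are sent after time zero. The policy makes no use of $\lambda$, $F$ or $G$: the plan learns the load from the initial tasks, and the sample stands in for $F$. If all demands are equal, then a plan that minimizes $V$ gives each pool $\lfloor M/n\rfloor$ or $\lceil M/n\rceil$ slots, which corresponds to the balanced state of \cite{source}.

\section{Optimality analysis}\label{sec:opt}

We first describe how the tokens evolve. We then deduce optimality on the fluid scale for general demands, and finally turn to the order of the imbalance.

\subsection{Dynamics of the tokens}

Let $H(t)$ be the number of tokens, $B(t):=M-H(t)$ the number of occupied slots and $O(t)$ the number of overflow tasks present. Since $N=B+O+I$,
\begin{equation}\label{eq:counts}
E[H(t)]=E[O(t)+I(t)]=a-E[B(t)].
\end{equation}
A task is admitted exactly when $B\le M-K$. Given $M$, the process $B$ is therefore the occupancy of an Erlang loss system with $(M-K+1)^+$ servers. This leads to the next lemma, which is proved in Appendix~\ref{app:various}.

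\begin{lemma}\label{lem:erlang}
For every selection rule, $\Eup[H]\le K+\frac32\sqrt a$. If $G$ is exponential, then $E[H(t)]\le K+\frac32\sqrt a+a\e^{-t}$ for all $t\ge0$.
\end{lemma}

Let $\calT$ be generated by all arrival times and durations. It determines $M$ and which tasks are admitted. For the $j$th admitted task, let $w_j$ be its demand, $\nu_j$ the distribution given by the selection rule and $\sigma_j$ its slot. Let $\calH_j$ be generated by $\calT$, the nominal demands and $\sigma_1,\dots,\sigma_j$. Note that $\nu_j$ is $\calH_{j-1}$-measurable. Inside a Wasserstein distance we identify a slot with its nominal demand, and for a fixed $\nu$ we put $\kappa_p(\nu):=E[W_p^p(F_n,\nu)]$.

Although the same demands are used in many decisions, the sample never becomes correlated with the state of the slots.

\begin{lemma}\label{lem:sample}
For every selection rule and every $j\ge1$, the law of $\sigma_j$ given $\calH_{j-1}$ is $\nu_j$, and
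\[
E\left[|w_j-y_{\sigma_j}|^p\mid\calH_{j-1}\right]=\kappa_p(\nu_j).
\]
\end{lemma}

\begin{proof}
We show by induction that, given $\calH_{j-1}$, the sample found by the $j$th admitted task is distributed as an unordered collection of $n-1$ independent demands. This holds for $j=1$, because the demands are independent of $\calT$ and the first sample comes from tasks that are not initial.

Assume the claim for $j$. Then, given $\calH_{j-1}$, the measure $\rho$ formed after adding $w_j$ is distributed as $F_n$. By exchangeability, $w_j$ has law $\rho$ given $\rho$ and $\calH_{j-1}$. Under the same conditioning, $(w_j,\sigma_j)$ is thus distributed according to the optimal coupling. This gives both assertions of the lemma. In particular, the conditional law of $\sigma_j$ does not depend on $\rho$, so $\rho$ is still distributed as $F_n$ given $\calH_j$. Deleting a uniformly random point yields the claim for $j+1$.
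\end{proof}

Let $\Gamma_p(t)$ be the sum of $|w_j-y_{\sigma_j}|^p$ over the admitted tasks present at time $t$.

\begin{lemma}\label{lem:uniform}
Under the uniform rule, $E[\Gamma_p(t)\mid\calT]\le2^pe_p(K)B(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, given $\calH_{j-1}$ the slot $\sigma_j$ is uniform on a set determined by $\calT$ and $\sigma_1,\dots,\sigma_{j-1}$. Hence the sequence of chosen slots is independent of the nominal demands given $\calT$. It follows that, given $\calT$, the measure $\nu_j$ is distributed as $F_m$ for some $m\ge K$. The triangle inequality gives
\[
E[\kappa_p(\nu_j)\mid\calT]\le2^{p-1}\left[e_p(n)+e_p(m)\right]\le2^pe_p(K).
\]
It remains to sum over the admitted tasks present at time $t$, a set determined by $\calT$.
\end{proof}

\subsection{Fluid-scale optimality}

\begin{theorem}\label{thm:fluid}
Let $n$, $\lambda$, $F$ and $G$ be arbitrary. For the policy with $p=1$, the uniform rule and any plan,
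\[
\Eup\left[\frac1n\sum_{i=1}^n|X_i-Y_i|\right]\le\varepsilon_n:=2\lambda e_1(K)+\frac{2K}n+3\sqrt{\frac\lambda n}.
\]
If the plan maximizes $U(Y)$, then $\Elow[U(X)]\ge U_n^{\mig}-\varepsilon_n$. If $G$ is exponential, then both bounds hold for the expectations at each time $t\ge0$, with $\varepsilon_n+2\lambda\e^{-t}$ in place of $\varepsilon_n$.
\end{theorem}

\begin{proof}
The difference $X_i-Y_i$ comes from occupied slots, free slots, overflow tasks and initial tasks. All demands have norm at most one, so
\[
\sum_{i=1}^n|X_i-Y_i|\le\Gamma_1+H+O+I .
\]
By Lemma~\ref{lem:uniform} and \eqref{eq:counts}, the right-hand side has expectation at most $2ae_1(K)+2E[H(t)]$ at time $t$. Now apply Lemma~\ref{lem:erlang}. The bound for the utility follows since the $u_i$ are $1$-Lipschitz and a maximizing plan has $E[U(Y)]=U_n^{\mig}$.
\end{proof}

By \cite[Theorem~1]{fg}, we have $e_1(m)\le C_dm^{-1/2}\log(1+m)$ for $d\le2$ and $e_1(m)\le C_dm^{-1/d}$ for $d\ge3$, where $C_d$ depends only on $d$. This gives the following corollary.

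\begin{corollary}\label{cor:fluid}
If $K\to\infty$ and $K/n\to0$, then $\varepsilon_n\to0$ uniformly in $F$ and $G$. If $d\ge3$ and $K=\lceil n^{d/(d+1)}\rceil$, then $\varepsilon_n\le Cn^{-1/(d+1)}$, where $C$ depends only on $d$ and $\lambda$.
\end{corollary}

For exponential durations, the transient term in Theorem~\ref{thm:fluid} is negligible after time $\log n$.

\begin{remark}
An optimal plan solves a partitioning problem, and we make no claim about the cost of computing it. The first bound of Theorem~\ref{thm:fluid} holds for every plan. Thus the expected utility delivered by any offline algorithm can be sustained online, up to $\varepsilon_n$, by running that algorithm once.
\end{remark}

\subsection{Optimal order of the imbalance}

\begin{definition}
We call $F$ \emph{regular} if its support is a closed axis-parallel box $Q$ with nonempty interior and $0\notin Q$, and it has a density with $0<f_{\min}\le f\le f_{\max}<\infty$ on $Q$.
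\end{definition}

Define
\[
\psi(m):=\begin{cases}m^{-1}&\text{if } d=1,\\ m^{-1}\log(2m)&\text{if } d=2,\\ m^{-2/d}&\text{if } d\ge3,\end{cases}
\qquad
\omega_n:=\begin{cases}n^{-1/2}&\text{if } d=1,\\ n^{-1/2}\sqrt{\log n}&\text{if } d=2,\\ n^{-2/(d+2)}&\text{if } d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $F$ be regular. There is a constant $\lambda_0$, depending only on $F$, such that the following holds for every $\lambda\ge\lambda_0$, every $G$ and all sufficiently large $n$.
\begin{enumerate}
\item[(a)] With migration, $V_n^{\mig}\le C\psi(n)$.
\item[(b)] The policy with $p=2$, a plan that minimizes $V(Y)$, the uniform rule and $K=\lceil n\omega_n\rceil$ satisfies $\Eup[V(X)]\le C\omega_n$.
\item[(c)] If $d=2$ and $G$ is exponential, then the same policy with the threshold and selection rule of Section~\ref{sec:two} satisfies $\Eup[V(X)]\le Cn^{-1/2}$.
\item[(d)] Every clairvoyant policy satisfies $\Elow[V(X)]\ge cn^{-2/(d+2)}$. If $G$ has a bounded hazard rate, then every online policy satisfies $\Elow[V(X)]\ge cn^{-1/2}$.
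\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:order}
Let $F$ be regular and $\lambda\ge\lambda_0$. Suppose that $G$ is exponential, or that $d\ge3$, or that $d=1$ and $G$ has a bounded hazard rate. Then the infimum $V_n^*$ of $\Eup[V(X)]$ over all online policies satisfies
\[
V_n^*=\Theta\left(n^{-\min\{1/2,\;2/(d+2)\}}\right)\qquad\text{and}\qquad V_n^{\mig}=o(V_n^*).
\]
\end{corollary}

Our bounds do not match in the remaining cases. They differ by a factor $\sqrt{\log n}$ if $d=2$ and $G$ is not exponential. If $d=1$ and $G$ has no bounded hazard rate, then they place $V_n^*$ between the orders $n^{-2/3}$ and $n^{-1/2}$.

Part (a) of the theorem is proved in Appendix~\ref{app:mig}, part (c) in Section~\ref{sec:two} and part (d) in Section~\ref{sec:lower}. Part (b) rests on two results from Appendix~\ref{app:various}.

\begin{lemma}\label{lem:w2}
Let $F$ be regular and $m\ge1$. Suppose that a random probability measure $\rho$ on $Q$ satisfies $E|\int\varphi\,d(\rho-F)|^2\le A\|\varphi\|_\infty^2/m$ for all continuous $\varphi$. Then $E[W_2^2(\rho,F)]\le C(1+A)\psi(m)$. In particular, $e_2(m)\le C\psi(m)$.
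\end{lemma}

\begin{proposition}\label{prop:square}
Suppose that $|w|\ge r>0$ almost surely under $F$, and that the plan minimizes $V(Y)$. Then, for every selection rule,
\[
\Eup[V(X)]\le2V_n^{\mig}+\frac Cn\left(K+\sqrt n+\Eup\left[(1+M/n)\Gamma_2\right]\right).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $B\le M$ and $M$ is $\calT$-measurable, Lemmas~\ref{lem:uniform} and~\ref{lem:w2} give
\[
E\left[(1+M/n)\Gamma_2(t)\right]\le4e_2(K)E\left[(1+M/n)M\right]\le Cn\psi(K).
\]
By Proposition~\ref{prop:square} and part (a), $\Eup[V(X)]\le C[\psi(n)+K/n+n^{-1/2}+\psi(K)]$. Each term is $O(\omega_n)$ for $K=\lceil n\omega_n\rceil$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $\theta:=\lambda\int w\,dF(w)$ be the mean load per pool, and define
\[
\Delta_p(t):=\frac1n\sum_{i=1}^n|X_i(t)-\theta|^p .
\]
We have $\Delta_2=V(X)+|\bar X-\theta|^2$, and $E|\bar X(t)-\theta|^2\le\lambda/n$ because $n\bar X(t)$ is a compound Poisson sum. Hence
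\begin{equation}\label{eq:centering}
\Elow[V(X)]\ge\Elow[\Delta_2]-\lambda/n ,
\end{equation}
and Theorem~\ref{thm:main}(d) follows from the next result. We say that a policy uses \emph{shortlists of size $J$} if it sends each task to one of at most $J$ pools that are selected without looking at the demand of that task.

\begin{theorem}\label{thm:lower}
Suppose that $F$ has a bounded density and that $|w|\ge r>0$ almost surely. Let $\lambda>0$ and $G$ be arbitrary, and let $p\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Every clairvoyant policy satisfies $\Elow[\Delta_p]\ge cn^{-p/(d+p)}$.
\item[(b)] Every clairvoyant policy with shortlists of size $J$ satisfies $\Elow[\Delta_p]\ge cJ^{-p/d}$.
\item[(c)] If $G$ has a bounded hazard rate, then every online policy satisfies $\Elow[\Delta_p]\ge cn^{-1/2}$.
\end{enumerate}
\end{theorem}

JSQ, the least loaded rule and the policy of \cite{source} use shortlists of size one. By (b) and \eqref{eq:centering}, their imbalance stays bounded away from zero as $n\to\infty$.

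In the proofs, a pool is called \emph{far} if $|X_i-\theta|\ge r/2$. The number $\Phi(t)$ of far pools satisfies
\begin{equation}\label{eq:far}
\Phi(t)\le(2/r)^pn\Delta_p(t).
\end{equation}

\subsection{Scarcity of suitable pools}

If most pools are close to $\theta$, then a positive fraction of the tasks must complete the load of their pool almost exactly. We show that only few pools can afford to receive a task at any given time, which makes such a coincidence unlikely.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Let $k:=\lceil8\lambda\rceil$. Choose $0<s_0<s_1$ such that a duration $S$ satisfies $\lambda E[S\ind{S\notin[s_0,s_1]}]\le1/4$, and call a task \emph{typical} if its duration lies in $[s_0,s_1]$. Let $T\ge16s_1$ be so large that $E_T[I]\le n/4$. Suppose that $E_T[\Delta_p]\le D$ for some $D>0$, and put
\[
\varepsilon:=(8D)^{1/p},\qquad\delta:=16s_1(2/r)^pD .
\]
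We bound $D$ from below. We may assume that $\varepsilon<|\theta|$ and $\delta<s_0$, since otherwise $D\ge c$.

\emph{Many tasks fit.} Just before an arrival, associate with each pool at most $k$ \emph{targets}. These are the vectors obtained by subtracting from $\theta$ the demands of the $l$ tasks in the pool that will leave last, for $0\le l<k$. The new task \emph{fits} if its demand is within $\varepsilon$ of a target of the pool that it is sent to. The targets are independent of that demand. So, given the past and all durations, the demand is within $\varepsilon$ of a target of any specified pool with probability at most $C\varepsilon^d$.

Call a pool \emph{good} if $|X_i-\theta|\le\varepsilon$ and it holds at most $k$ tasks, none of them initial. By Markov's inequality, the $E_T$-average of the number of good pools is at least $n-n/8-n/8-n/4=n/2$.

A pool that is good at time $t$ is not empty, and its youngest task fits. Indeed, the other tasks in the pool are precisely those that the youngest one found there and that leave after $t$. Thus the number of good pools is at most the number of fitting tasks present. Integrating over $[0,T]$, we see that the fitting tasks that arrive in $(0,T]$ have expected total duration at least $nT/2$. Tasks that are not typical account for at most $nT/4$. Therefore
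\begin{equation}\label{eq:fit}
E\left[\text{number of typical fitting tasks arriving in }(0,T]\right]\ge\frac{nT}{4s_1}.
\end{equation}
With shortlists of size $J$, the left-hand side is at most $aT\cdot CJ\varepsilon^d$. This gives $D\ge cJ^{-p/d}$ and proves (b).

\emph{Few pools are available.} Call a pool \emph{open} at time $t$ if, just before $t$, it is far or holds a task that will leave during $[t,t+\delta]$. The expected number of departures from the system in that interval is $a\delta$. By \eqref{eq:far}, the $E_T$-average of the number of open pools is therefore at most $CnD$.

This number is determined by the tasks that arrived before $t$ and by their assignments, so the Poisson arrivals see its time average. Consequently,
\begin{equation}\label{eq:open}
E\left[\text{number of fitting tasks sent to open pools in }(0,T]\right]\le aT\cdot CnD\cdot C\varepsilon^d .
\end{equation}

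Now suppose that a typical task with demand $w$ is sent at time $t$ to a pool that is not open. This task and all those that it finds there stay throughout $[t,t+\delta]$. During that interval the load is $X_i(t^-)+w+w'$, where $w'$ has nonnegative coordinates. Since $|w+w'|\ge r$ and $|X_i(t^-)-\theta|<r/2$, the pool is far throughout the interval.

In particular, such intervals are disjoint within each pool, and at most one per pool extends beyond $T$. By \eqref{eq:far}, the expected number of typical tasks sent in $(0,T]$ to pools that are not open is at most
\[
\frac{(2/r)^pnDT}\delta+n=\frac{nT}{16s_1}+n\le\frac{nT}{8s_1}.
\]
Together with \eqref{eq:fit} and \eqref{eq:open}, this yields $nD\varepsilon^d\ge c$. Hence $D^{1+d/p}\ge c/n$, which proves (a).
\end{proof}

Part (a) also shows that the rate in Corollary~\ref{cor:fluid} is the best possible.

\begin{corollary}
Let $d\ge3$, let $F$ be regular and $\lambda\ge\lambda_0$, and take $u_i(x)=-|x-\theta|$ for all $i$. For all large $n$, every clairvoyant policy satisfies $\Eup[U(X)]\le U_n^{\mig}-cn^{-1/(d+1)}$.
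\end{corollary}

\begin{proof}
We have $U(X)=-\Delta_1$, so Theorem~\ref{thm:lower}(a) gives $\Eup[U(X)]\le-cn^{-1/(d+1)}$. By Jensen's inequality and Theorem~\ref{thm:main}(a), $U_n^{\mig}\ge-(V_n^{\mig}+\lambda/n)^{1/2}\ge-Cn^{-1/d}$.
\end{proof}

\subsection{Fluctuations of the number of tasks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
A departure from a pool that is not far makes it far. Any other departure, and any arrival, lowers $\Phi$ by at most one. If $R(t)$ counts the departures from far pools during $(t,t+1]$, then
\[
\Phi(t+1)+2R(t)\ge\left[N(t)-N(t+1)\right]^+ .
\]
The variable $N(t)-N(t+1)$ is the difference of two independent Poisson variables with mean $a\int_0^1P(S>s)\,ds$. So the right-hand side has expectation at least $c\sqrt n$.

Since demands have nonnegative coordinates, pool $i$ holds at most $\sqrt d\,|X_i|/r$ tasks. For a far pool this is at most $C|X_i-\theta|^p$. Under an online policy, the departure intensity of a task that is not initial is the hazard rate of $G$ at its age, which is bounded. Hence
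\[
E[R(t)]\le E[I(t)]+Cn\int_t^{t+1}E[\Delta_p(s)]\,ds .
\]
Averaging over $t$ and using \eqref{eq:far}, we obtain $Cn\,\Elow[\Delta_p]\ge c\sqrt n$.
\end{proof}

\section{Removing the logarithm for two resources}\label{sec:two}

In this section $d=2$, $F$ is regular and $G$ is exponential. Under the uniform rule the tokens are independent points, and each of about $\log K$ length scales adds order $1/K$ to the squared matching distance. We now let the tokens fluctuate more freely on the large scales, so that the contributions decay geometrically. The new rule uses the box $Q$, but not $f$ or $\lambda$. We identify $Q$ with the unit square by an affine map, which changes distances by bounded factors.

\subsection{Tilted selection rule}

Take $K=2^L$ with $\sqrt n\le K<2\sqrt n$. The square is the \emph{cell} of height $L$. A cell $v$ of height $h\ge1$ is cut in half across a longest side into children $v0$ and $v1$ of height $h-1$. Cells of height zero are \emph{leaves}. A cell of height $h$ has area $2^h/K$ and squared diameter at most $C2^h/K$.

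Let $m_v$ be the number of slots with nominal demand in $v$, and $H_v$ the number of those that are free. For a cell of height $h\ge1$ with $m_v>0$, define
\[
\beta_v:=\frac{m_{v0}}{m_v},\qquad z_v:=H_{v0}-\beta_vH_v,\qquad q_v:=\beta_v+\delta_h\beta_v(1-\beta_v)\operatorname{sign}(z_v),
\]
where $\delta_h:=2^{-3h/4}$. The distribution $\nu$ is generated by a walk that starts at the square. From $v$ it moves to $v0$ with probability $q_v$ and to $v1$ otherwise, unless one child has no tokens, in which case it is \emph{forced} into the other. At a leaf it picks a token uniformly. Note that
\begin{equation}\label{eq:tilt}
\frac{q_v}{\beta_v},\ \frac{1-q_v}{1-\beta_v}\in[1-\delta_h,1+\delta_h],\qquad 0<\prod_{h\ge1}(1-\delta_h)\le\prod_{h\ge1}(1+\delta_h)<\infty .
\end{equation}

\subsection{Analysis of the rule}

Let $\calG$ be the event that $aF(v)/2\le m_v\le2aF(v)$ for every leaf $v$. These counts are Poisson, so $P(\calG^c)\le2K\e^{-c\sqrt n}$. On $\calG$ we have $a/2\le M\le2a$, and
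\[
c\le\beta_v\le1-c,\qquad cn2^h/K\le m_v\le Cn2^h/K
\]
for cells of height $h$.

Fix nominal demands in $\calG$ and let $n$ be large. By Lemma~\ref{lem:sample}, the set of free slots is a finite Markov chain. It can always return to its initial state, so it has a unique stationary law $\pi$ on the reachable states. In all these states $H\ge K-1$.

\begin{lemma}\label{lem:empty}
Every cell $v$ of height $h<L$ satisfies $\pi(H_v=0)\le C\exp(-c2^{h/8})$.
\end{lemma}

\begin{proof}
We first show that there is a constant $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:cosh}
E_\pi\left[\cosh(\gamma\delta_hz_v)\right]\le C\quad\text{for every cell $v$ of height } h\ge1 .
\end{equation}
Write $\vartheta:=\gamma\delta_h$ and $g:=\cosh(\vartheta z_v)$. The constants below do not depend on $\gamma$.

Tokens of $v$ are created at rate $m_v-H_v$ and used at rate $\alpha:=a\nu(v)\ind{H\ge K}$, so $E_\pi[\alpha]\le m_v$. If $H\ge K$ and $H_v>0$, then the walk is never forced away from $v$, and \eqref{eq:tilt} gives $\alpha\ge cm_v$. If $H_v=0$, then $g=1$.

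A state with $H=K-1$ is left at rate $M-K+1\ge cn$, and is entered only through an arrival in a state with $H=K$. Since $z_v$ jumps by at most one, the balance equations give $E_\pi[g\ind{H=K-1}]\le CE_\pi[g\ind{H=K}]$. Combining these observations,
\begin{equation}\label{eq:censor}
m_vE_\pi[g]\le Cm_vE_\pi\left[g\ind{H\ge K}\right]\le C\left(m_v+E_\pi[\alpha g]\right).
\end{equation}

A new token in $v0$ raises $z_v$ by $1-\beta_v$, and one in $v1$ lowers it by $\beta_v$. Using a token has the opposite effect. If $\tilde q$ is the probability that the walk moves from $v$ to $v0$, then the drift of $z_v$ is
\[
(1-\beta_v)(m_{v0}-H_{v0})-\beta_v(m_{v1}-H_{v1})-\alpha(\tilde q-\beta_v)=-z_v-\alpha(\tilde q-\beta_v).
\]
When $z_v\ne0$ we have $(\tilde q-\beta_v)\operatorname{sign}(z_v)\ge c\delta_h$. This includes forced moves, since $z_v>0$ if only $v0$ has tokens and $z_v<0$ if only $v1$ has.

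The total jump rate of $z_v$ is at most $\alpha+m_v$. By Taylor's formula and $|\sinh|\ge\cosh-1$, the drift of $g$ is at most
\[
-c\vartheta\delta_h\alpha(g-1)+2\vartheta^2(\alpha+m_v)g .
\]
The drift has mean zero under $\pi$. Dividing by $\vartheta\delta_h$ and using \eqref{eq:censor}, we get
\[
cE_\pi[\alpha g]\le cm_v+C\gamma\left(m_v+E_\pi[\alpha g]\right).
\]
For small $\gamma$ this gives $E_\pi[\alpha g]\le Cm_v$, and \eqref{eq:cosh} follows from \eqref{eq:censor}.

Now let $v$ have height $h<L$, and let $v_j$ be its ancestor of height $j$. The fractions of free slots in a cell $u$ and in a child $u'$ differ by $|z_u|/m_{u'}$. In the whole square this fraction is at least $(K-1)/M\ge cK/n$. Hence $H_v=0$ implies $\sum_{j>h}2^{-j}|z_{v_j}|\ge c$, and so $|z_{v_j}|\ge c2^{7j/8}$ for some $j>h$. By \eqref{eq:cosh}, this has probability at most $\sum_{j>h}C\exp(-c2^{j/8})$, which gives the claim.
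\end{proof}

\begin{lemma}\label{lem:tilted}
If $\hat F$ is the empirical measure of the nominal demands, then
\[
E_\pi\left[W_2^2(\hat F,\nu)\right]\le C/K .
\]
\end{lemma}

\begin{proof}
For $0\le h\le L$, consider a walk that is never forced, uses $q_v$ at heights above $h$ and $\beta_v$ at the other heights, and ends at a uniform point of its leaf. Let $\rho_h$ be the density of that point. By \eqref{eq:tilt}, $c\le\rho_h\le C$. The measures $\rho_L$ and $\hat F$ give the same mass to each leaf, so $W_2^2(\hat F,\rho_L)\le C/K$.

The difference $\rho_{h-1}-\rho_h$ is bounded by $C\delta_h$ in absolute value and integrates to zero over every cell of height $h$. The Poincar\'e inequality on these rectangles gives
\[
\left|\int\varphi\,(\rho_{h-1}-\rho_h)\right|\le C\delta_h\sqrt{2^h/K}\,\|\nabla\varphi\|_{L^2}=C2^{-h/4}K^{-1/2}\|\nabla\varphi\|_{L^2}
\]
for smooth $\varphi$. Summing over $h$ and applying Peyre's inequality, stated as \eqref{eq:peyre} below, we get $W_2^2(\rho_L,\rho_0)\le C/K$.

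Finally, let the walks that generate $\rho_0$ and $\nu$ move together until they reach a leaf or a cell with a child that has no tokens. Both endpoints lie in that cell. The walk for $\rho_0$ visits a given cell of height $h$ with probability at most $C2^h/K$, and there are $K/2^h$ such cells. By Lemma~\ref{lem:empty},
\[
E_\pi\left[W_2^2(\rho_0,\nu)\right]\le\frac CK+\sum_{h=1}^L\frac{C2^h}K\exp(-c2^{h/8})\le\frac CK .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Condition on nominal demands in $\calG$. Tasks arrive at rate $a$ and their durations are independent of the state that they find. By Lemma~\ref{lem:sample}, the conditional mean of $\Gamma_2(t)$ therefore converges to
\[
aE_\pi\left[\kappa_2(\nu)\ind{H\ge K}\right]\le3a\left(e_2(n)+W_2^2(F,\hat F)+E_\pi\left[W_2^2(\hat F,\nu)\right]\right).
\]
On $\calG$ we have $a/2\le M\le2a$, so Lemma~\ref{lem:w2} gives $E[W_2^2(F,\hat F)\mathbf 1_{\calG}]\le C\psi(n)$. The bound $\Gamma_2\le4M$ justifies dominated convergence and shows that the contribution of $\calG^c$ tends to zero. With Lemma~\ref{lem:tilted} we obtain
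\[
\Eup\left[(1+M/n)\Gamma_2\right]\le Cn\left[\psi(n)+1/K\right]\le C\sqrt n .
\]
The result follows from Proposition~\ref{prop:square} and part (a).
\end{proof}

\begin{appendices}

\section{Proofs of various results}\label{app:various}

\begin{proof}[Proof of Lemma~\ref{lem:erlang}]
Condition on $M$ and put $m:=(M-K+1)^+$. By the insensitivity of the Erlang loss system \cite{sev}, the long-run law of $B$ is Poisson with mean $a$ conditioned to be at most $m$, for every $G$. Let $B^*$ have this law and mean $b$. Then $b=aP(B^*<m)$, and
\[
E[B^*(B^*-1)]=aE\left[B^*\ind{B^*<m}\right]=ab-m(a-b).
\]
Hence $0\le\operatorname{Var}(B^*)=b-(a-b)(m-b)$. Since $b\le\min\{a,m\}$, this gives $\min\{a,m\}-b\le\sqrt a$. Thus
\[
a-b\le(a-M)^++K+\sqrt a .
\]
The first claim follows from \eqref{eq:counts} and $E(a-M)^+=E|M-a|/2\le\sqrt a/2$.

If $G$ is exponential, couple $B$ with a stationary copy $B^*\ge B$ that has the same arrivals. The difference never increases, and it decreases at a rate at least equal to its value. So $b-E[B(t)\mid M]\le a\e^{-t}$, which gives the second claim.
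\end{proof}

We use the following inequality of Peyre \cite[Corollary~3 of the arXiv version]{peyre}. If $\mu$ and $\mu'$ are probability measures on $[0,1]^d$ and $\mu$ has density at least $b>0$, then
\begin{equation}\label{eq:peyre}
W_2(\mu,\mu')\le2b^{-1/2}\|\mu-\mu'\|_{-1},\qquad\|\zeta\|_{-1}:=\sup\left\{\int\varphi\,d\zeta:\varphi\in C^1,\ \|\nabla\varphi\|_{L^2}\le1\right\}.
\end{equation}
It is stated there for Riemannian manifolds; the case of the cube follows by even reflection onto a flat torus.

\begin{proof}[Proof of Lemma~\ref{lem:w2}]
After an affine change of variables, $Q=[0,1]^d$. Let $P_\tau$ be the heat semigroup with reflection at the boundary, and take $\tau:=m^{-2/d}$. Moving points along reflected Brownian paths shows that $W_2^2(\mu,P_\tau\mu)\le2d\tau$ for every probability measure $\mu$. Also, $P_\tau F$ has density at least $c$.

The orthonormal cosine basis $\{\varphi_k:k\in\Z_{\ge0}^d\}$ satisfies $|\varphi_k|\le2^{d/2}$ and diagonalizes $P_\tau$. Therefore
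\[
E\|P_\tau(\rho-F)\|_{-1}^2=\sum_{k\ne0}\frac{\e^{-2\pi^2|k|^2\tau}}{\pi^2|k|^2}E\left|\int\varphi_k\,d(\rho-F)\right|^2\le\frac{CA}m\sum_{k\ne0}\frac{\e^{-2\pi^2|k|^2\tau}}{|k|^2}.
\]
The last sum is $O(1)$ if $d=1$, $O(\log(2/\tau))$ if $d=2$ and $O(\tau^{1-d/2})$ if $d\ge3$. So the right-hand side is at most $CA\psi(m)$. Since $\tau\le C\psi(m)$, the lemma follows from \eqref{eq:peyre} and the triangle inequality. The measure $F_m$ satisfies the hypothesis with $A=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
We first bound the number of slots in a pool. The plan minimizes $\sum_i|Y_i|^2$, and moving a slot with nominal demand $y$ from pool $i$ to pool $j$ cannot lower this sum. Hence $\langle y,Y_i\rangle\le\langle y,Y_j\rangle+|y|^2$ for all $j$. Average over $j$ and sum over the slots of pool $i$. As the coordinates are nonnegative, $\sum|y|^2\le\sum|y|\le\sqrt d\,|Y_i|$, and we get
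\[
|Y_i|^2\le|Y_i||\bar Y|+\sqrt d\,|Y_i|.
\]
So $|Y_i|\le M/n+\sqrt d$, and pool $i$ has at most $\sqrt d\,|Y_i|/r\le C(1+M/n)$ slots.

Let $O_i$ be the number of overflow tasks in pool $i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:decomp}
\sum_{i=1}^n|X_i-Y_i|^2\le C(1+M/n)(\Gamma_2+H)+3\sum_{i=1}^nO_i^2+3I^2 .
\end{equation}
Given $\calT$, the overflow tasks are in independent uniform pools, so $\sum_iE[O_i^2]\le E[O]+E[O^2]/n$. Since $O\le N$ and $H\le M$,
\[
O^2\le aO+N(N-a)^+\qquad\text{and}\qquad MH\le aH+M(M-a)^+ .
\]
In each inequality the last term has mean at most $Cn^{3/2}$. Also $E[I(t)^2]\to0$. By \eqref{eq:counts} and Lemma~\ref{lem:erlang}, the terms of \eqref{eq:decomp} that do not involve $\Gamma_2$ have long-run mean at most $C(K+\sqrt n)$. To finish, note that $V(X)\le2V(Y)+\frac2n\sum_i|X_i-Y_i|^2$ and $E[V(Y)]=V_n^{\mig}$.
\end{proof}

\section{Proof of the bound with migration}\label{app:mig}

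We construct a random group of demands whose sum is deterministic, and then approximate $n$ such groups by the actual tasks. The \emph{intensity} of a random finite family of points is the measure that gives the expected number of points in each set.

\begin{lemma}\label{lem:mix}
Let $F$ be regular. There is a constant $\Lambda_0\ge1$ such that for every real $\Lambda\ge\Lambda_0$ there exists a random family of points in $Q$ with intensity $\Lambda F$, whose size is $\lfloor\Lambda\rfloor$ or $\lfloor\Lambda\rfloor+1$ and whose sum is almost surely $\Lambda\int w\,dF(w)$.
\end{lemma}

\begin{proof}
Let $x_0$ be the center of $Q$ and choose $s>0$ with $x_0+[-2s,2s]^d\subset Q$. With $\mathbf e_1,\dots,\mathbf e_d$ the coordinate vectors, define the cubes
\[
A:=x_0+[-s,s)^d\qquad\text{and}\qquad A_l^\pm:=A\pm\tfrac s2\mathbf e_l .
\]
Put $\eta:=f_{\min}(2s)^d/(8d)$ and $J:=\lfloor\eta\Lambda\rfloor$. Let $\chi$ be twice the uniform law on $A$ plus $2J$ times the uniform law on each of the $2d$ cubes $A_l^\pm$. Its mass is $2+4dJ$ and its density is at most $(2+4dJ)/(2s)^d$. For large $\Lambda$, the measure $\zeta:=\Lambda F-\chi$ is therefore nonnegative. We build the family in three steps.

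\emph{Step 1: a nearly constant sum.} Partition $Q$ into sets $Q_1,\dots,Q_R$ of diameter at most $\eta s/2$, where $R$ does not depend on $\Lambda$. Let $b_j:=\zeta(Q_1\cup\dots\cup Q_j)$, with $b_0:=0$, and let $\xi$ be uniform on $[0,1)$. Draw $\lfloor b_j+\xi\rfloor-\lfloor b_{j-1}+\xi\rfloor$ points from the normalized restriction of $\zeta$ to $Q_j$. This number has mean $\zeta(Q_j)$ and differs from it by at most one. The points thus have intensity $\zeta$, and there are $\lfloor\zeta(Q)+\xi\rfloor$ of them. Comparing the points in each $Q_j$ with a fixed point of $Q_j$, we see that their total sum $\Sigma$ satisfies
\[
|\Sigma-E[\Sigma]|\le\eta s(\Lambda+1)+R .
\]

\emph{Step 2: a sum on a lattice.} Add an independent uniform point $x_1$ of $A$, and the unique point $x_2\in A$ for which
\[
(\Sigma-E[\Sigma])+(x_1-x_0)+(x_2-x_0)=2sZ\quad\text{with}\quad Z\in\Z^d .
\]
Then $x_2$ is also uniform on $A$, and hence $E[Z]=0$. Moreover, $|Z_l|\le\eta(\Lambda+1)/2+R/(2s)+1\le J$ for all $l$ when $\Lambda$ is large.

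\emph{Step 3: a constant sum.} For each $l$, add $J-Z_l$ pairs of points in $A_l^+$ and $J+Z_l$ pairs in $A_l^-$. A pair consists of an independent uniform point of the cube and its reflection through the center, so its sum is $2x_0\pm s\mathbf e_l$. These $4dJ$ points add up to $4dJx_0-2sZ$. Since $E[Z]=0$, the points of the last two steps have intensity $\chi$.

The whole family has intensity $\Lambda F$ and size $\lfloor\Lambda+\xi\rfloor$. Its sum is the constant $E[\Sigma]+(2+4dJ)x_0$, which must equal the expected sum $\Lambda\int w\,dF(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\lambda_0:=2\Lambda_0$. Every assignment has imbalance at most $N^2/n$, so the event $N/n\notin[\lambda/2,2\lambda]$ contributes an exponentially small amount to $V_n^{\mig}$. Condition on $N=m$ with $\Lambda:=m/n\in[\lambda/2,2\lambda]$.

Give each pool an independent copy of the family in Lemma~\ref{lem:mix}. For $m-n\lfloor\Lambda\rfloor$ of the pools, condition the copy to have size $\lfloor\Lambda\rfloor+1$, and for the others, to have size $\lfloor\Lambda\rfloor$. The unconditioned family has the larger size with probability $\Lambda-\lfloor\Lambda\rfloor$. Hence the union of the copies has exactly $m$ points and intensity $mF$.

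The empirical measure $\rho$ of the union has mean $F$, and independence gives
\[
\operatorname{Var}\left(\int\varphi\,d\rho\right)\le\frac{n(\Lambda+1)^2\|\varphi\|_\infty^2}{m^2}\le\frac{C\|\varphi\|_\infty^2}m .
\]
If $F_m$ is the empirical measure of the actual demands, then Lemma~\ref{lem:w2} yields $E[W_2^2(\rho,F_m)]\le C\psi(n)$.

Both measures consist of $m$ atoms of equal mass, so some optimal coupling is a bijection. Assign every task to the pool of its partner. Each pool receives at most $\Lambda+1$ tasks, and the partners in every pool have the same sum. By the Cauchy--Schwarz inequality, the imbalance of this assignment is at most $(\Lambda+1)\Lambda\,W_2^2(\rho,F_m)$. Taking expectations proves the claim.
\end{proof}

\end{appendices}

\end{document}
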